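# Sparsest Solutions of the Inverse Power Flow Problem for Weakly Meshed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with hidden nodes can be recovered from its Kron reduction when it is known to be a tree. We ask whether this knowledge can be replaced by a preference for the fewest lines, and whether the true network may then have loops. We consider exact data from single-phase networks whose hidden nodes have zero injection and degree at least three, and which are non-resonant, as networks of resistive and inductive lines are. We require that the loops can be opened one after another along stretches of 200 nodes from which only radial laterals branch off. This covers all trees and all planar graphs of girth above 1000. We prove that every network with the same Kron reduction has at least as many lines, whatever its topology, complex admittances and shunts. Equality holds only for star–triangle transforms of the true network, up to rescaling of hidden voltages. The admittances need not be generic, the number of loops is arbitrary, and no loop has to contain a measured node. The constant 200 is not optimized, but it cannot be lowered to 5.

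**Index Terms.** Inverse power flow problem, Kron reduction, hidden nodes, meshed networks, minimal realization.

## I. Introduction

Distribution grids are metered mostly at their ends, and their junctions are rarely observed. Phasor measurements then determine only the Kron reduction $\bar Y$ of the admittance matrix $Y$ [2]. Yuan, Low, Ardakanian and Tomlin [1] call the recovery of $Y$ the inverse power flow (IPF) problem. They solve it for trees whose hidden nodes have degree at least three, and they observe that $\bar Y$ does not determine a general network.

The tree hypothesis in [1] has two roles.

*1) It restricts the true network.* Closing a single tie switch violates it, and the resulting loop may consist entirely of hidden nodes.

*2) It restricts the candidate explanations.* Infinitely many meshed networks have the same $\bar Y$, and the hypothesis discards all of them.

Without the hypothesis, the natural estimate is the network with the fewest lines that explains the data. In this paper we ask when this estimate is correct. We show that it is correct, up to star–triangle transformations and rescaling, for non-resonant networks whose hidden nodes have degree at least three and whose loops can be opened along long stretches. No restriction is placed on the competing networks. In particular, the uniqueness result of [1] extends from trees to planar networks of large girth. Our result concerns identifiability, and we do not give an efficient algorithm.

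Section II reviews earlier work. Section III formulates the problem and states the theorem. Section IV develops reduction steps and treats networks without loops, and Section V treats loops. Section VI gives examples that delimit the result, and Section VII concludes.

## II. Related Work

Radial networks with hidden nodes are recovered from the Kron reduction in [1], [5], and from statistics of end-user data in [4]. Low [3] extends [1] to three-phase trees with uniform lines.

For positive conductances, Curtis, Ingerman and Morrow [6] and Colin de Verdière, Gitler and Vertigan [7] treat circular planar networks, whose measured nodes all lie on the outer face. A critical network has the fewest edges among circular planar networks with its response, and it is unique among them up to star–triangle transformations. This is the closest precedent for our theorem. Gorbounov and Kazakov [8] apply it to trees. Forcey and Scalzo [9] recover the cycle structure of positive networks with edge-disjoint cycles. Johnson [10] and Jekel [11] recover signed or more general weights on a known graph. Rote [12] characterizes the responses of alternating-current networks. Minimal realizations of shortest-path distances go back to [13]; see [14] for recent work.

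The uniqueness results above have two limitations. First, they compare a network only with others of the same kind, such as trees or circular planar networks. Second, those that determine an unknown topology with loops rely on positive weights and on a planar drawing with the measured nodes outside. With complex admittances, the contributions of different paths can cancel (Example 1).

Two of our tools are borrowed. The promotion in Lemma 3 is the removal of a boundary spike from [6]. The graph condition in Assumption 2, and Lemma 1.2, are standard in graph coloring [15].

## III. The Sparsest IPF Problem

### A. Problem formulation

A *network* is a complex symmetric matrix $A$ indexed by a set $\mathcal M$ of measured nodes and a set $\mathcal H$ of hidden nodes. Distinct nodes $a,b$ are joined by a *line* if $A[a,b]\ne0$, and $\ell(A)$ is the number of lines. The diagonal is arbitrary, so shunts are allowed. Isolated hidden nodes are always discarded. We write $A-S$ for $A$ with the rows and columns in $S$ deleted, and $A/S$ for the Schur complement that eliminates $S$.

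A *state* of $A$ is a voltage vector $V$ whose current $I=AV$ vanishes on $\mathcal H$. Its *boundary data* are $(V_{\mathcal M},I_{\mathcal M})$. We say that $A$ *realizes* a matrix $Q$ if its boundary data are exactly the pairs $(V_{\mathcal M},QV_{\mathcal M})$ with $V_{\mathcal M}\in\mathbb C^{\mathcal M}$. If the hidden block $A_{22}$ is invertible, this means that $Q$ is the Kron reduction
$$\bar A=A_{11}-A_{12}A_{22}^{-1}A_{12}^T .$$
Eliminating an invertible block of hidden nodes preserves the boundary data.

We write $A\cong B$ if, after relabeling hidden nodes, $A=DBD$ for an invertible diagonal $D$ equal to one on $\mathcal M$. Such networks have the same graph and the same boundary data.

The problem is to find all networks that realize a given $\bar Y$ with the fewest lines. The number of hidden nodes is free. The zero pattern of $\bar Y$, on which [1] relies, is a poor guide to these networks.

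**Example 1.** Take two groups of five measured nodes. Join one hidden node to the first group by admittances $1$ and to the second by admittances $-\mathbf i$. Join another hidden node in the opposite way. Since $1^2+(-\mathbf i)^2=0$, the Kron reduction has no line inside either group. It is the complete bipartite network with admittances $(1-\mathbf i)/5$. This network of 25 resistive and inductive lines is therefore imitated by one with 20.

### B. Assumptions and main result

The *core* of a graph is its largest subgraph of minimum degree at least two, which may be empty. The rest of the graph consists of trees that hang from single core nodes or form separate components. A *thread* of a subgraph is a path all of whose nodes have degree two in that subgraph.

Let $\mathcal C_L$ be the class of graphs in which every nonempty subgraph of minimum degree at least two has a thread of $L$ nodes. We use the following immediate facts.

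- Membership depends only on the core and passes to subgraphs.
- Graphs in $\mathcal C_L$ have girth at least $L$.
- Eliminating a node of degree two leads from $\mathcal C_L$ to $\mathcal C_{L-1}$. If the node is outside the core, the core is unchanged.

**Assumption 1.** The network $Y$ satisfies:

- 1.1 Every hidden node has degree at least three.
- 1.2 (Non-resonance) Every principal submatrix of $Y_{22}$ is invertible.

**Assumption 2.** The graph of $Y$ belongs to $\mathcal C_{200}$.

Assumption 1.2 is preserved when nodes are deleted, and when hidden nodes are eliminated or declared measured.

**Lemma 1.**

1. *Let $Y$ be connected and have a measured node. Suppose that, for some $\theta$, the quantity $\operatorname{Re}(e^{\mathbf i\theta}y)$ is positive for all line admittances $y$ and nonnegative for all shunt admittances $y$. Then Assumption 1.2 holds.*
2. *Every planar graph of girth at least $5L+1$ belongs to $\mathcal C_L$.*

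*Proof.* Let $x\neq0$ be supported on hidden nodes. Then $x$ is not constant, so
$$\operatorname{Re}(e^{\mathbf i\theta}x^HYx)=\sum_{\{a,b\}}\operatorname{Re}(e^{\mathbf i\theta}y_{ab})|x_a-x_b|^2+\sum_a\operatorname{Re}(e^{\mathbf i\theta}y_a)|x_a|^2>0 .$$
This proves the first assertion.

For the second, take a connected subgraph of minimum degree at least two. If it is a cycle, we are done. Otherwise suppress its nodes of degree two. By Euler's formula, the resulting plane multigraph has a face with at most five sides. The boundary of this face contains a cycle, so one side stands for a path with at least $L$ interior nodes. ∎

The angle $\theta=\pi/4$ covers the resistive and inductive lines of [1], where the first assertion is essentially Proposition 2. The angle $\theta=0$ covers lossy lines with any passive shunts.

**Theorem 1 (Sparsest realization).** *Let $Y$ satisfy Assumptions 1 and 2, and let $A$ be any network that realizes $\bar Y$. Then:*

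1. *$\ell(A)\ge\ell(Y)$.*
2. *Equality holds if and only if $A\cong Y/S$, where $S$ is a possibly empty set of pairwise nonadjacent hidden nodes of degree three.*
3. *If equality holds and neither network has shunts, then $A=Y/S$ up to labels.*

The network $Y/S$ has a triangle in place of the star at each node of $S$. Hence $Y$ is the only triangle-free sparsest realization, up to $\cong$.

**Corollary 1 (Exact identification).** *If $Y$ and $Y'$ satisfy Assumptions 1 and 2 and have the same Kron reduction, then $Y\cong Y'$. If they have no shunts, they are equal up to labels.*

*Proof.* By Theorem 1.1 they have equally many lines, and neither has a triangle. Apply Theorem 1.2 and 1.3. ∎

**Remark 1.** Positive definite matrices satisfy Assumption 1.2. Theorem 1 therefore also applies to Gaussian graphical models with latent variables whose graph satisfies Assumptions 1.1 and 2. Here $Y$ is the joint precision matrix and $\bar Y$ is the observed one.

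## IV. Sparsest IPF without Loops

A *pair* $(Y,A)$ consists of a network $Y$ that satisfies Assumption 1 and has its graph in $\mathcal C_8$, and a network $A$ that realizes $\bar Y$. Its *excess* is $\ell(A)-\ell(Y)$.

We shall simplify both networks together. A step *gains* $g$ if it lowers the excess by $g\ge1$, and it is *neutral* if it preserves the excess. The lemmas of this section allow loops, since we need them again in Section V.

### A. Linear relations among voltages

**Lemma 2.** *Let $Y$ satisfy Assumption 1 with its graph in $\mathcal C_8$. Suppose $c\ne0$ and $c^TV=0$ for all states $V$ of $Y$. Then $c$ has at least four nonzero entries. If it has exactly four, they lie at a hidden node of degree three and its neighbors.*

*Proof.* The vector $c$ lies in the span of the hidden rows of $Y$. So $c=Yx$, where the support $U$ of $x$ is a nonempty set of hidden nodes. By Assumption 1.2, $c$ is nonzero somewhere on $U$.

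Let $W$ be the subgraph formed by the lines that meet $U$. A leaf of $W$ lies outside $U$ and has exactly one neighbor in $U$, so $c$ is nonzero there.

If $W$ is a forest, it has at least $2+\sum_{u\in U}(\deg u-2)$ leaves. This number is at least three, and it equals three only if $U$ is a single node of degree three.

Otherwise the core of $W$ has a thread of eight nodes. At least four of them are in $U$, and a tree of $W$ hangs from each of these. So $W$ has at least four leaves. ∎

### B. Elementary operations

To *ground* a measured node $i$ is to delete it, which imposes $V_i=0$. To *terminate* $i$ with $\sigma\in\mathbb C$ is to subtract $\sigma$ from its diagonal entry and declare it hidden, which imposes $I_i=\sigma V_i$. In both cases the new boundary data depend only on the old ones.

The following operations apply to any network $A$ that realizes a matrix. They preserve its boundary data.

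**(O1) Triangle to star.** Suppose $\alpha=A[b,c]$, $\beta=A[a,c]$ and $\gamma=A[a,b]$ are nonzero. Replace these lines by a hidden node with diagonal entry $-1/(\alpha\beta\gamma)$ and entries $1/\alpha,1/\beta,1/\gamma$ towards $a,b,c$. Adjust the diagonal at $a,b,c$ so that eliminating the new node returns $A$. This preserves the number of lines, lowers the cycle rank, and creates no triangle.

**(O2) Deleting a redundant node.** Suppose $x$ is supported on hidden nodes, $Ax=0$, and $x_z\ne0$. Then $z$ may be deleted. Indeed, adding a multiple of $x$ makes any state vanish at $z$. Conversely, $x^TAV=0$ shows that the equation at $z$ follows from the other hidden equations.

**(O3) Cleaning a hidden node $w$ of degree one or two.**

- *First kind: $A[w,w]\neq0$.* Eliminate $w$. At least one line is lost. If $w$ has two neighbors $a,b$, the only line that can appear is $\{a,b\}$.
- *Second kind: $A[w,w]=0$.* The measured voltages are unconstrained, so $w$ has a hidden neighbor $b$. Eliminate the invertible block $\{w,b\}$. If $w$ has degree one, this just deletes $w$ and $b$. If $w$ has another neighbor $a$, it merges $b$ into $a$: the entry $A[a,a]$ may change, and $A[a,k]$ becomes $A[a,k]-A[w,a]A[b,k]/A[w,b]$ for each other remaining node $k$.

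A merge loses the two lines at $w$ and the line $\{a,b\}$ if present. It also loses at least one line for each further common neighbor of $a$ and $b$. In both kinds of cleaning, new triangles arise only if $w$ has degree two, and they all contain $a$.

We call $A$ *clean* if all its hidden nodes have degree at least three, and *tidy* if it is also triangle-free. Finitely many applications of (O1) and (O3) make $A$ tidy.

### C. Leaves

A leaf $i$ of $Y$ with a hidden neighbor is *matched* if it has degree one in $A$ and $A[i,i]=Y[i,i]$.

**Lemma 3.** *Let $(Y,A)$ be a pair, and let $i$ be a leaf of $Y$ with neighbor $v$.*

1. *The node $i$ has a neighbor in $A$. If $v$ is hidden and $i$ has only one neighbor in $A$, that neighbor is hidden.*
2. *(Promotion) Suppose $i$ is matched, with neighbor $u$ in $A$. Rescale $u$ so that $A[i,u]=Y[i,v]$. Delete $i$ from both networks, declare $u$ and $v$ measured, and give them the same label. The result is a pair with the same excess.*
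3. *Suppose $v$ is hidden and has another leaf $j$. If $i$ and $j$ have the same single neighbor in $A$, both are matched.*

*Proof.* In $Y$ we have $I_i=Y[i,i]V_i+Y[i,v]V_v$. If the first assertion failed, comparing this with row $i$ of $A$ would give a nonzero relation among at most three voltages of $Y$. This contradicts Lemma 2.

For the second assertion, the old data at $i$ and the new data at $v$ are related by
$$I_v=-Y[i,v]V_i,\qquad I_i=Y[i,i]V_i+Y[i,v]V_v .$$
This is the same invertible substitution in both networks.

For the third, let $w$ be the common neighbor. The boundary data of $A$ satisfy
$$A[j,w]\,(I_i-A[i,i]V_i)=A[i,w]\,(I_j-A[j,j]V_j).$$
Substituting the currents of $Y$ gives a relation among $V_i,V_j,V_v$. Its coefficients vanish by Lemma 2, so the diagonal entries agree. ∎

Promotion can be reversed at a measured node $b$ of degree two in $Y$. In both networks, add the same shunt at $b$, attach the same new measured leaf, and declare $b$ hidden. Each new principal minor of $Y_{22}$ is a nonconstant affine function of the shunt, so the shunt can be chosen to keep Assumption 1.2. We call this neutral step *attaching a leaf*.

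**Lemma 4.** *Let $(Y,A)$ be a pair with $A$ clean. Let $w$ be a measured node such that either*

- *$w$ is a leaf of $Y$ whose neighbor is measured or has degree at least four; or*
- *$w$ has exactly two neighbors in $Y$, both measured, and at least two neighbors in $A$.*

*Then $(Y-w,A-w)$ is a pair with no larger excess. If the step is neutral and $A-w\cong Y-w$, then $A\cong Y$.*

*Proof.* The first claim follows from the hypotheses and Lemma 3.1.

For the second, identify $A-w$ with $Y-w$. No hidden node was discarded, since $A$ is clean. The current drawn at the grounded node is the same in both networks. Hence every state of $Y-w$ satisfies
$$\sum_{k\ne w}(A[w,k]-Y[w,k])V_k=0 .$$
This relation has at most two terms in the first case and at most four in the second. If it were nonzero, Lemma 2 would put us in the second case and give the two neighbors of $w$ in $Y$ a common hidden neighbor. Then $Y$ would have a cycle of length four, which is impossible.

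So $A$ and $Y$ agree except possibly at the entry $[w,w]$. They agree there too, since their Kron reductions are equal. ∎

### D. Forks

A *fork* of $Y$ is a hidden node $v$ of degree three with two leaves $i,j$. Let $q$ be its third neighbor. Let $Y^0$ be the network $Y-\{i,j,v\}$, with $q$ eliminated if it is hidden and now has degree two. Then $Y^0$ satisfies Assumption 1 and has at least $\ell(Y)-4$ lines.

**Lemma 5.** *Let $(Y,A)$ be a pair with $A$ clean and the graph of $Y$ in $\mathcal C_9$. At any fork, one of the following steps applies and produces a pair.*

- **Star step** *(neutral). In $A$, the nodes $i,j$ have the same single neighbor. Promote $i$ and then ground $j$.*
- **Triangle step** *(neutral). In $A$, the nodes $i,j$ have degree two and form a triangle with a third node. Apply (O1) and then a star step.*
- **Square step** *(neutral). In $A$, the nodes $i,j$ have degree two and the same two neighbors, which are nonadjacent. Their diagonal entries agree with those of $Y$. Ground $i$, and eliminate $v$ in $Y$.*
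- **Gaining step.** *The network $Y$ becomes $(Y-i)/v$, $(Y-j)/v$ or $Y^0$, or is unchanged. At most two cleanings are used. If $Y$ becomes $Y^0$, both $i$ and $j$ disappear from $A$.*

*Proof.* If $i$ or $j$ has degree at least three in $A$, ground it and eliminate $v$ in $Y$. Then $Y$ loses two lines, so the step gains. Assume from now on that both degrees are at most two.

Call a neighbor in $A$ *outside* if it is neither $i$ nor $j$. By Lemma 3.1, each of $i,j$ has an outside neighbor. If they have only one in total, a star or triangle step applies by Lemma 3.3. Assume that they have at least two.

The vector with $V_i=Y[j,v]$, $V_j=-Y[i,v]$ and zeros elsewhere is a state of $Y$. Its currents are $Y[i,i]V_i$ at $i$, $Y[j,j]V_j$ at $j$, and zero elsewhere. Let $x$ be a state of $A$ with the same boundary data. Let $Z$ be the set of hidden nodes of $A$ at which $x$ is nonzero.

Terminate $i$ with $Y[i,i]$ and $j$ with $Y[j,j]$, and call the result $A'$. Then $x$ is supported on the hidden nodes of $A'$, and
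$$A'x=0,\qquad x_ix_j\ne0. \tag{1}$$
In $Y$, the same terminations force $V_v=0$ and leave $V_i$ free to satisfy the equation at $v$. So $A'$ realizes the Kron reduction of $Y^0$. To gain, it suffices to remove five lines from $A'$.

*Case 1: $Z$ is empty.* By (1), the nodes $i,j$ have the same outside neighbors. Hence there are exactly two, and $i,j$ are nonadjacent. Rows $i$ and $j$ of (1) give $A'[i,i]=A'[j,j]=0$.

If the two neighbors are nonadjacent, a square step applies to $A$. Otherwise delete $i$ from $A'$ by (O2), which loses two lines. Then clean $j$, which loses at least three.

*Case 2: some $z\in Z$ is neither the only neighbor of $i$ nor the only neighbor of $j$.* Delete $z$ by (O2), which loses at least three lines. Both $i$ and $j$ keep a line, and they do not form a component by themselves. Clean $i$, choosing $b=j$ in (O3) if possible. Then clean $j$ if it is still present.

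If the first cleaning is of the first kind, it leaves $j$ with a line, so each cleaning loses a line. If it is of the second kind, it loses at least two lines by itself. This is clear for a merge. If instead $i$ has degree one, then $b$ has degree at least two: it is either $j$ or a hidden node of $A$ that has lost at most one line.

*Case 3: $Z$ is nonempty, and each of its nodes is the only neighbor of $i$ or of $j$.* Choose $u\in Z$ of largest degree, say the only neighbor of $i$. Then $j$ is not adjacent to $i$ and has a neighbor other than $u$.

Delete $u$, discard $i$, and clean $j$. This loses at least five lines if $\deg u\ge4$. It also does so if $A'[j,j]=0$, since the cleaning then loses at least two lines as in Case 2.

Suppose therefore that $\deg u=3$ and $A'[j,j]\ne0$. By row $j$ of (1), the node $j$ has a neighbor $u'\in Z$.

If $u'\ne u$, then $u'$ is the only neighbor of $j$ and has degree three. After the removals above it has degree one or two. Cleaning it loses a fifth line.

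If $u'=u$, then $Z=\{u\}$, and the neighbors of $u$ are $i$, $j$ and a third node $w$. Row $w$ of (1) shows that $j$ is adjacent to $w$. In this situation return to the original pair $(Y,A)$ and apply (O1) to the triangle $u,j,w$. Now $u$ has degree two, and cleaning it gains with $Y$ unchanged. ∎

### E. Descent

Call $Y$ *tight* if every triangle-free realization of $\bar Y$ with at most $\ell(Y)$ lines is $\cong Y$. By (O1), if $Y$ is tight then every pair $(Y,A)$ has nonnegative excess.

A *descent* is a finite sequence of promotions, attachments of leaves, and steps from Lemmas 4 and 5, in which $A$ is made tidy before each step. It never increases the excess.

**Lemma 6.** *Let $(Y,A)$ be a pair with $A$ triangle-free and excess at most zero. If a descent leads to a pair $(Y',A')$ with $Y'$ tight, then $A\cong Y$.*

*Proof.* The final excess is nonnegative, so nothing gains along the way. In particular there is no cleaning. The neutral steps create no triangles, so (O1) is never used. Thus $A'$ is triangle-free, and $A'\cong Y'$.

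Now follow the descent backwards. The relation $\cong$ carries over through promotions and attachments by their construction, and through groundings by Lemma 4. We cannot meet a square step, because after it $j$ has degree two in one network and degree one in the other. ∎

**Proposition 1.** *Every forest that satisfies Assumption 1 is tight.*

*Proof.* A forest with a line has a leaf as in Lemma 4 or a fork, as one sees at the end of a longest path. Each corresponding step lowers $\ell(Y)+\ell(A)$. So a descent reaches a network $Y'$ without lines, which is tight. Apply Lemma 6. ∎

## V. Sparsest IPF with Loops

The steps of Section IV do not open a loop of hidden nodes. We first open it in a way that raises the excess by at most five. This shows that $A$ can differ from $Y$ at only a bounded number of leaves along the loop. We then return to the original pair and open the loop where the two networks agree, without raising the excess.

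### A. Opening a thread

Let $P$ be a thread of the core of $Y$. A *tap* is a leaf attached to a hidden node of $P$ that has degree three.

Let $t$ be a tap at an interior node $p$ of $P$. To *open $P$ at $p$*, terminate $t$ with $Y[t,t]$ in both networks. In $Y$ this amounts to deleting $t$ and $p$. Then eliminate in $Y$ each of the two neighbors of $p$ on $P$ that is hidden and now has degree two.

The result is a pair in which $Y$ has lost at most five lines and the graph of $A$ is unchanged. The new core is a subgraph of the old one and avoids $P$.

### B. Three consecutive matched taps

**Proposition 2.** *Let $(Y,A)$ be a pair with $A$ tidy, excess at most zero, and the graph of $Y$ in $\mathcal C_9$. Let $P=(v_1,\dots,v_n)$, with $n\ge194$, be a thread of the core in which every $v_k$ has a tap $t_k$. Suppose that every network satisfying Assumption 1 whose core is a subgraph of the graph of $Y-P$ is tight. Then three consecutive taps are matched.*

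*Proof.* Open $P$ at $v_2$. The excess is now at most five, and $v_4$ is a fork with leaves $t_3,t_4$.

We run the following process, starting at position $s=4$ and continuing while $s\le n-2$. At position $s$, the node $v_s$ is a fork. One of its leaves is $t_s$, and we call the other the *tip*. If the current $A$ is not clean, perform one cleaning, which counts as a gaining step. Otherwise apply Lemma 5 at $v_s$.

A neutral step advances $s$ by one. A gaining step advances it by zero, one or two.

Every network $Y$ in the process is tight by hypothesis, so the excess stays nonnegative. Hence the total gain is at most five, and there are at most five gaining steps. We now count the other steps.

**Square steps.** After a square step, the new tip has degree two in $A$, and its neighbors are nonadjacent. Its diagonal entries in $A$ and $Y$ differ, because eliminating $v_s$ has changed the latter. So no neutral step can follow. Each square step is followed by a gaining step or is the last step. There are at most **6**.

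**Triangle steps.** Whenever a node of degree two is cleaned, mark its neighbor $a$ from (O3). Initially $A$ has no triangle, so every triangle contains a marked node at all times. Each gaining step marks at most two nodes, so at most ten are marked.

After a triangle step, the third corner of the triangle is the only neighbor of the new tip. The next step, if there is one, therefore either gains or is a star step that makes this corner the tip. By Lemma 5, a tip remains the tip until it disappears from $A$.

Each triangle step is thus of at least one of these types:

- it deletes a marked node, which happens at most ten times;
- its third corner is marked and becomes the tip in the next step, which happens at most ten times;
- it is followed by a gaining step or is the last step, which happens at most six times.

There are at most **26** triangle steps.

**Star steps.** Say that an operation *converts* $t_k$ if it changes $t_k$ from unmatched to matched while $t_k$ remains attached to $v_k$ in $Y$. Since $Y[t_k,t_k]$ is then unchanged, the degree or the diagonal entry of $t_k$ in $A$ must change.

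Neutral steps convert nothing. A star step affects no remaining tap. A tap affected by a triangle or square step ends up adjacent to the new tip, which is measured. By Lemma 3.1 it is not matched.

A grounding, a deletion or a cleaning converts at most as many taps as it loses lines. For groundings, deletions and cleanings of degree one, each affected tap loses a line. A merge affects only $a$ and the common neighbors of $a$ and $b$. A cleaning of the first kind and degree two affects two nodes. If it loses only one line, these become adjacent, so by Lemma 3.1 they are not both matched taps.

In a step that gains $g$, the network $Y$ loses at most four lines, so $A$ loses at most $g+4$. Only the last situation of Case 3 in Lemma 5 uses (O1). There (O1) affects at most two measured nodes, and $A$ loses $g$ lines. Every gaining step therefore makes at most $g+4$ conversions, and the total is at most 25.

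A star step at position $s$ requires $t_s$ to be matched. Call it *regular* if $t_s$ was matched in the original pair. At most **25** star steps are not regular.

**The count.** Suppose that no three consecutive taps were matched originally. Then regular steps come in runs of length at most two. A run begins at the start of the process, or after a gaining step, a triangle step or a non-regular star step. So there are at most $2(1+5+26+25)=114$ regular steps.

The position therefore advances in total by at most
$$114+2\cdot5+6+26+25=181 .$$
But it advances from $4$ to at least $n-1$, that is, by at least $189$. This is a contradiction. ∎

### C. Proof of Theorem 1

We first show that every $Y$ satisfying Assumptions 1 and 2 is tight. We use induction on the number of core nodes. Proposition 1 covers an empty core.

Let $P$ be a thread of 200 nodes in the core. Let $A$ be a triangle-free realization of $\bar Y$ with $\ell(A)\le\ell(Y)$. By induction:

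(∗) Every network satisfying Assumption 1 whose core is a subgraph of the graph of the original $Y-P$ is tight.

We construct a descent to such a network. The symbols $Y$, $A$ and $P$ now refer to the current objects.

*Step 1: shorten the laterals.* Apply Lemmas 4 and 5 within the trees hanging from $P$ for as long as possible, with one exception. Do not yet treat a fork whose third neighbor is a hidden node of $P$ of degree three.

This does not change the core. By considering a leaf farthest from $P$ in each hanging tree, we see that each node of $P$ ends in one of three forms:

- measured and of degree two;
- hidden and of degree three, with a tap;
- hidden and of degree three, with a fork attached.

*Step 2: remove the forks.* Apply Lemma 5 to the remaining forks until none is left. Each fork either becomes a tap, or disappears together with its node of $P$ in a gaining step.

We claim that at most six nodes of $P$ disappear. Suppose a seventh has just done so. The graph is still in $\mathcal C_{193}$, and the excess is at most $-7$.

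Choose an interior node of $P$ and give it a tap if it has none. If it is measured, attach a leaf. If it has a fork, ground one leaf and eliminate the fork, which by Lemma 3.1 raises the excess by at most one. Now open $P$ at this node. The excess is at most $-7+1+5<0$, contrary to (∗). This proves the claim.

*Step 3: open the loop without loss.* Attach a leaf to each measured node of $P$, and make $A$ tidy. The thread has at least 194 nodes, all with taps. By Proposition 2 and (∗), three consecutive taps are matched.

Promote the middle tap, and call the new measured node $w$. Since $A$ was clean, $w$ has at least two neighbors in $A$. By Lemma 3.1, neither of the other two taps is among them. Promote these two taps as well. The network $A$ stays tidy.

In $Y$, the node $w$ now has exactly two neighbors, both measured. Ground it by Lemma 4. The resulting network is tight by (∗). Lemma 6 shows that the original networks satisfy $A\cong Y$, which completes the induction.

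*Step 4: conclude.* Tightness gives the first assertion.

Let $\ell(A)=\ell(Y)$, and apply (O1) until no triangle remains. The result is $\cong Y$. Hence, up to $\cong$, the network $A$ arises from $Y$ by successively replacing a hidden node of degree three by three new lines among its neighbors. Each replacement raises the degrees of these neighbors and lowers no degree. So a hidden neighbor of a replaced node has degree at least four from then on and is never replaced. The replaced nodes therefore form a set $S$ as in the second assertion.

Conversely, for any such $S$, the network $Y/S$ realizes $\bar Y$. It has $\ell(Y)$ lines because the girth of $Y$ exceeds four.

Finally, suppose there are no shunts and $A=D(Y/S)D$. Then $\mathbf 1$ and $D\mathbf 1$ are both states of $Y/S$ with the same measured voltages. The hidden block of $Y/S$ is invertible, so $D\mathbf 1=\mathbf 1$. This proves the third assertion. ∎

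## VI. Examples

Hidden nodes of degree one or two can be removed by (O3), so Assumption 1.1 is necessary, as already observed in [1]. The following examples concern the other hypotheses.

**Example 2 (Short loops).** Take a ring of five hidden nodes, each with one measured leaf, and unit conductances. It has ten lines, satisfies Assumption 1, and lies in $\mathcal C_5$. Its Kron reduction is itself a network with ten lines and no hidden node, which is not of the form in Theorem 1.2. So the smallest valid constant in Assumption 2 lies between 6 and 200.

**Example 3 (Girth alone).** Take a connected cubic graph of arbitrarily large girth with unit conductances, and measure two of its nodes. Assumption 1 holds, but the Kron reduction is a single line. So Assumption 2 cannot be replaced by a lower bound on the girth.

**Example 4 (Resonance).** Join the measured nodes $1,2$ to a hidden node $v$, and the measured nodes $3,4$ to a hidden node $w$, by inductive lines of admittance $y$. Join $v$ to $w$ by a capacitive line of admittance $-2y$. Then
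$$Y_{22}=\begin{bmatrix}0&2y\\2y&0\end{bmatrix}$$
is invertible, but Assumption 1.2 fails. The Kron reduction is a balanced Wheatstone bridge: the cycle $1,3,2,4$ with admittances $y/2$. It has four lines, whereas the tree has five. So invertibility of $Y_{22}$ is not enough even for trees.

## VII. Conclusions

Under Assumptions 1 and 2, a single-phase network is the sparsest explanation of its Kron reduction among all complex symmetric networks. The only ambiguities are star–triangle transformations and rescaling of hidden voltages. For such networks, counting lines can replace prior knowledge of the topology, and loops are determined even when none of their nodes is measured.

The constant 200 comes from crude counting and exceeds the length of many practical loops. Finding its best value is the main open question. The analysis also leaves open noisy data, multi-phase lines, and the efficient computation of the sparsest realization.
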